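# A Short Proof of the Parameter Convergence Rate for Personalized Logit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Owen, Pixton, and Simchi-Levi proved a finite-sample error bound for the $\ell_1$-constrained maximum likelihood estimator in a logit model with customer features and prices. Their proof requires the empirical loss to be strongly convex with high probability, which is a statement about the smallest eigenvalue of a random matrix. We give a one-page proof that omits this step. Its only probabilistic tool is Hoeffding's inequality for scalar variables. The argument yields their theorem with a smaller constant, a smaller failure probability, and no condition on the sample size. Their revenue guarantee follows, with $J^{5/2}$ in place of $J^4$ for $J$ products.

**Keywords:** multinomial logit • maximum likelihood • personalization • finite-sample bounds

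## 1. Introduction

A seller who adapts prices and assortments to individual customers must first estimate, from past transactions, how choices depend on customer features. Chen et al. (2022) quantify the accuracy of this step for the multinomial logit model. Their main theorem bounds the parameter error by an explicit multiple of $\sqrt{\log n/n}$, where $n$ is the number of transactions. Their revenue bounds are deduced from it.

Their proof has two probabilistic parts. The first shows that the gradient of the loss at the true parameter is small, and it concerns only scalar averages. The second shows that the loss is strongly convex once $n$ passes a threshold. It concerns the spectrum of a random Gram matrix whose summands need not be identically distributed, and it is the source of the sub-Gaussian constant and the sample size condition in the theorem.

This paper shows that the second part is unnecessary. The entries of the Gram matrix are also scalar averages, so the union bound that controls the gradient controls them too. Their fluctuations are multiplied by the curvature $\kappa$ of the logit loss and by the diameter $2R$ of the constraint set. Because $4R\kappa\le 1$ for every $R$, they cost no more than the gradient does. We therefore never bound an eigenvalue of a random matrix, and the same calculation covers every $n$, even when the Gram matrix is singular.

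## 2. Literature Review

The pairing of a gradient bound with empirical strong convexity is the usual route to such results. In Chen et al. (2022) these are Lemmas 1 and 2. Our comparison is with the argument in their main text; we have not consulted the online appendix in which the lemmas are proved. Javanmard et al. (2020) follow the same route in multiproduct pricing, using sub-Gaussianity to bound the smallest eigenvalue of a sample second-moment matrix. One could substitute the matrix Chernoff inequality of Tropp (2012). Such a proof would still need a matrix concentration theorem, a threshold on $n$ that grows with the dimension, and a separate argument below that threshold.

Another line of work exploits self-concordance of the logit loss, following Bach (2010). Recent examples in revenue management are Zhang et al. (2026) and Bekci et al. (2026). These papers obtain finer, local guarantees through a more involved analysis, under a condition on the realized design or on the sample size.

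The devices used here come from earlier work, mostly on the lasso. Comparing sample and population quadratic forms through the largest entry of their difference appears in Greenshtein and Ritov (2004) and van de Geer and Bühlmann (2009, Section 10.1). The closest short argument is that of Chatterjee (2013) for $\ell_1$-constrained least squares, which combines this comparison with first-order optimality and Hoeffding's inequality. Javanmard and Nazerzadeh (2019, Theorem 4.2) have a related result for pricing with binary feedback.

Chatterjee replaces every $\ell_1$ norm of the error by the diameter of the constraint set, which leads to a parameter error of order $n^{-1/4}$. We replace only one such factor and merge the result with the gradient term, as Loh and Wainwright (2015) do with the tolerance term in restricted strong convexity. The lower bound on the logit Hessian by products of choice probabilities and the Lipschitz property of the revenue are standard; see, for example, Oh and Iyengar (2021). Our contribution is to observe that, because $4R\kappa\le1$, these devices give the whole theorem of Chen et al., including its explicit constant.

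Section 3 sets up the model, Section 4 gives the results and proofs, and Section 5 discusses extensions.

## 3. The Logit Model and the Estimator

There are $J$ products and a no-purchase option, labeled $0$. Transaction $i\in\{1,\dots,n\}$ records a feature vector $z_i\in[-1,1]^d$, an assortment $S_i\subseteq\{1,\dots,J\}$, prices $p_{ij}\in(0,1]$, and a choice $y_i\in S_i\cup\{0\}$. Put
$$x_{ij}=(z_i,p_{ij})\in[-1,1]^{d+1},\qquad D=J(d+1).$$

A parameter $\theta=(\theta_1,\dots,\theta_J)\in\mathbb R^D$ has one block $\theta_j\in\mathbb R^{d+1}$ for each product. It assigns the choice probabilities
$$q_{i0}(\theta)=\frac1{1+\sum_{l\in S_i}e^{\langle\theta_l,x_{il}\rangle}},\qquad q_{ij}(\theta)=e^{\langle\theta_j,x_{ij}\rangle}\,q_{i0}(\theta)\quad(j\in S_i).$$
The negative log-likelihood is
$$\ell_n(\theta)=\frac1n\sum_{i=1}^n\Big[\log\Big(1+\sum_{j\in S_i}e^{\langle\theta_j,x_{ij}\rangle}\Big)-\sum_{j\in S_i}\mathbf 1\{y_i=j\}\langle\theta_j,x_{ij}\rangle\Big].\tag{1}$$

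The true parameter $\theta^*$ lies in $\Theta=\{\theta:\|\theta\|_1\le R\}$, and $\widehat\theta$ is any minimizer of $\ell_n$ over $\Theta$. The model, the scaling, and the estimator are those of Chen et al. (2022, Section 3).

## 4. Theory

Let $\mathcal I_j=\{i:j\in S_i\}$ and $n_j=|\mathcal I_j|$. Chen et al. define their constants through these sets, so we regard the assortments as fixed. If they are random, the assumptions and conclusions are to be read conditionally on them (see also Section 5).

**Assumption 1.**

a. *Given all features, assortments, and prices, the choices $y_i$ are independent, and $y_i=j$ has probability $q_{ij}(\theta^*)$.*

b. *For each $j$, the vectors $x_{1j},\dots,x_{nj}$ are independent. Their distributions may differ.*

**Assumption 2.** *There are constants $\nu,\rho>0$ such that, for every $j$,*

a. $n_j\ge\nu n$;

b. $\frac1{n_j}\sum_{i\in\mathcal I_j}\mathbb E[x_{ij}x_{ij}^T]\succeq\rho I$.

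These conditions are contained in Assumptions 1 and 2 of Chen et al. We do not use their remaining conditions, such as the bound $\psi$ on the sub-Gaussian norm.

The one result we quote is the following.

**Hoeffding's Inequality** (Hoeffding 1963, Theorem 2). *If $\xi_1,\dots,\xi_n$ are independent real random variables, each confined to an interval of length at most one, then for $t>0$,*
$$\mathbb P\Big(\Big|\frac1n\sum_{i=1}^n(\xi_i-\mathbb E\xi_i)\Big|>t\Big)\le2e^{-2nt^2}.\tag{2}$$

### 4.1. Estimation Error Bound

Define
$$\kappa=\frac{e^{-R}}{[1+e^{-R}+(J-1)e^R]^2}.$$

**Theorem 1** (Parameter Convergence Rate). *Suppose that Assumptions 1 and 2 hold. For every $n\ge1$, with probability at least $1-1/n^2$,*
$$\|\widehat\theta-\theta^*\|_2\le\frac{2}{\kappa\nu\rho}\sqrt{\frac{J(d+1)\log(2nJ(d+1))}{n}}.\tag{3}$$

Theorem 1 of Chen et al. asserts (3) with the right side multiplied by $\sqrt2$, with probability at least $1-1/n-2J/(\nu n)$, provided that $n\ge4C_\psi\log(\nu n)/(\nu\min(\rho,1)^2)$. It follows from the statement above, whatever the value of $C_\psi$.

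For the proof, write $g=\nabla\ell_n(\theta^*)$. Let $G$ be the block diagonal $D\times D$ matrix whose $j$th block is $\frac1n\sum_{i\in\mathcal I_j}x_{ij}x_{ij}^T$. Assumption 2 gives $\mathbb EG\succeq\nu\rho I$. We need one deterministic calculation and one union bound.

**Lemma 1** (Logit Curvature). *For all $\theta\in\Theta$, $\nabla^2\ell_n(\theta)\succeq\kappa G$. Moreover, $4R\kappa\le1$.*

**Proof of Lemma 1.** Fix $u\in\mathbb R^D$ and a transaction $i$. Write $q_j=q_{ij}(\theta)$, $v_j=\langle\theta_j,x_{ij}\rangle$, and $a_j=\langle u_j,x_{ij}\rangle$, and let sums run over $S_i$. The second derivative of the $i$th summand of (1) in the direction $u$ is
$$\sum_jq_ja_j^2-\Big(\sum_jq_ja_j\Big)^2\ge\sum_jq_0q_ja_j^2,$$
by the Cauchy–Schwarz inequality and $\sum_jq_j=1-q_0$. Since $|v_l|\le R$ for all $l$,
$$(q_0q_j)^{-1/2}=2\cosh(v_j/2)+\sum_{l\ne j}e^{v_l-v_j/2}\le2\cosh(R/2)+(J-1)e^{3R/2}=\kappa^{-1/2}.$$
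Thus $q_0q_j\ge\kappa$, and averaging over $i$ gives $u^T\nabla^2\ell_n(\theta)u\ge\kappa\,u^TGu$. Finally, $1/\kappa\ge4\cosh^2(R/2)\ge4+R^2\ge4R$. ∎

**Lemma 2** (Scalar Averages). *Let $t=\sqrt{\log(2nD)/n}$. With probability at least $1-1/n^2$, all entries of $g$ and of $\frac12(G-\mathbb EG)$ lie in $[-t,t]$.*

**Proof of Lemma 2.** Each entry is a centered average of the kind in (2).

- For coordinate $k$ in block $j$ of $g$, condition on the features and prices and take $\xi_i=-\mathbf 1\{y_i=j\}\,x_{ijk}$. Assumption 1a gives independence and the correct means.
- For entry $(k,l)$ in block $j$ of $\frac12(G-\mathbb EG)$, take $\xi_i=\frac12\mathbf 1\{j\in S_i\}\,x_{ijk}x_{ijl}$. Assumption 1b gives independence. Entries outside the blocks are zero.

There are $D+D^2\le2D^2$ entries, so the failure probability is at most $4D^2e^{-2nt^2}=1/n^2$. ∎

**Proof of Theorem 1.** Let $\Delta=\widehat\theta-\theta^*$, so that $\|\Delta\|_1\le2R$. Because $\widehat\theta$ minimizes $\ell_n$ on the convex set $\Theta$, which contains $\theta^*$, Lemma 1 gives
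$$0\ge\langle\nabla\ell_n(\widehat\theta),\Delta\rangle=\langle g,\Delta\rangle+\int_0^1\Delta^T\nabla^2\ell_n(\theta^*+s\Delta)\,\Delta\,ds\ge\langle g,\Delta\rangle+\kappa\,\Delta^TG\Delta.$$
Hence, on the event of Lemma 2,
$$\begin{aligned}\kappa\nu\rho\,\|\Delta\|_2^2\le\kappa\,\Delta^T(\mathbb EG)\Delta&\le-\langle g,\Delta\rangle-\kappa\,\Delta^T(G-\mathbb EG)\Delta\\&\le t\|\Delta\|_1+2\kappa t\|\Delta\|_1^2\\&\le(1+4R\kappa)\,t\|\Delta\|_1\le2t\sqrt D\,\|\Delta\|_2.\end{aligned}$$
Therefore $\|\Delta\|_2\le2t\sqrt D/(\kappa\nu\rho)$, which is (3). ∎

**Remark.** This proof also settles two details of the original statement.

First, no sample size threshold free of $d$ can guarantee strong convexity. Take one product, always offered at price $1$, and independent $z_i$ uniform on $\{-1,1\}^d$. Then $\nu=\rho=1$, and $\psi$ is an absolute constant. If $d\ge n$, however, $\ell_n$ depends on $\theta\in\mathbb R^{d+1}$ through only $n$ linear forms and is constant in some direction. The threshold in Lemma 2 of Chen et al. must therefore be allowed to depend on $d$.

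Second, inserting their two lemmas into their inequality (5) gives the leading constant $4$, whereas their theorem states $2$. Theorem 1 shows that their theorem is nevertheless correct as printed in both respects.

### 4.2. Revenue Bound

For a new customer with features $z\in[-1,1]^d$, offering the assortment $S$ at prices $\boldsymbol p\in(0,1]^J$ earns expected revenue
$$f_z(S,\boldsymbol p;\theta)=\frac{\sum_{j\in S}p_je^{v_j}}{1+\sum_{j\in S}e^{v_j}},\qquad v_j=\langle\theta_j,(z,p_j)\rangle.$$
Let $(S^*,\boldsymbol p^*)$ and $(\widehat S,\widehat{\boldsymbol p})$ maximize this quantity over the seller's feasible decisions under $\theta^*$ and $\widehat\theta$, respectively.

**Theorem 2** (Revenue Convergence Rate). *Suppose that Assumptions 1 and 2 hold. For every $n\ge1$, with probability at least $1-1/n^2$, simultaneously for all $z$,*
$$f_z(S^*,\boldsymbol p^*;\theta^*)-f_z(\widehat S,\widehat{\boldsymbol p};\theta^*)\le\frac{16e^{3R}}{\nu\rho}\,J^{5/2}(d+1)\sqrt{\frac{\log(2nJ(d+1))}{n}}.$$

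This implies Theorem 2 of Chen et al., which has $C(R,\psi)J^4$ in place of $16e^{3R}J^{5/2}$. As in their paper, the deduction passes through a Lipschitz bound.

**Proposition 1.** *For all $z$, $S$, $\boldsymbol p$ as above and all $\theta,\theta'\in\mathbb R^D$,*
$$|f_z(S,\boldsymbol p;\theta)-f_z(S,\boldsymbol p;\theta')|\le\sqrt{d+1}\,\|\theta-\theta'\|_2.$$

**Proof of Proposition 1.** Regard the revenue $f$ as a function of $(v_j)_{j\in S}$, and let $q_j$ be the corresponding choice probabilities. Then $\partial f/\partial v_j=q_j(p_j-f)$. Both $p_j$ and $f$ lie in $[0,1]$, so $\sum_j|\partial f/\partial v_j|\le1$. The change in $f$ is thus at most $\max_j|\langle\theta_j-\theta_j',(z,p_j)\rangle|\le\sqrt{d+1}\,\|\theta-\theta'\|_2$. ∎

**Proof of Theorem 2.** Replacing $\theta^*$ by $\widehat\theta$ in both terms of the revenue gap makes the gap nonpositive. By Proposition 1, this replacement changes the gap by at most $2\sqrt{d+1}\,\|\widehat\theta-\theta^*\|_2$. Now apply (3) and $1/\kappa\le(J+1)^2e^{3R}\le4J^2e^{3R}$. ∎

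## 5. Extensions and Future Work

Assumption 2 enters only through $\mathbb EG\succeq\nu\rho I$. If this inequality is assumed directly and the triples $(z_i,S_i,\boldsymbol p_i)$ are independent across $i$, the proofs apply unchanged when each $S_i$ is random and depends on the customer's features.

Independence of the features is used only for the entries of $G$ in Lemma 2. An extension to dependent customers therefore requires only a tail bound for bounded scalar averages of the process in question.

Like the original bound, (3) grows exponentially with $R$. It would be interesting to find a comparably short proof of guarantees that depend only on the curvature at $\theta^*$.
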